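\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}

\title{Renewable Side Information in Coded Computing: A Sharp Threshold for High-Degree Black-Box Polynomials under Mobile Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much trusted computation a master node needs when $N$ workers, most of them Byzantine, evaluate a polynomial on a stream of $E$ batches. Folded Lagrange coded computing (FLCC) survives a Byzantine majority because the master evaluates the polynomial itself for every batch. We show that the untrusted workers can renew this side information, and we locate the point at which renewal becomes impossible. In our model the polynomial is a black box, links are private, workers erase their queries, and the adversary picks a new set of workers before each round. Suppose that each worker performs a constant number $m$ of evaluations per round and that there are polynomially many batches and rounds. If the Byzantine fraction of the non-straggling workers is a constant below $1-2^{-m}$, then \emph{one} trusted evaluation serves all batches at the asymptotic rate of FLCC, over large prime fields and for degrees $o(N/\log N)$. If the fraction is a constant above $1-2^{-m}$, the degree is $\omega(\log N)$, and the input dimension is at least the total number of queries and inputs, then every protocol needs $E$ trusted evaluations, even a nonlinear and interactive one. The honest-majority bound is the case $m=1$, and each further unit of folding halves the honest fraction required. The degree restriction in the converse cannot be dropped: for degree $o(\log N)$, one trusted evaluation suffices against every constant fraction below one.
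\end{abstract}

\section{Introduction}

Coded computing protects an outsourced computation against slow, curious and malicious workers by handing them encoded inputs. In Lagrange coded computing (LCC) \cite{lcc}, a master node has a polynomial $g$ of degree $D$ evaluated on a batch of inputs, and the answers form a Reed--Solomon (RS) codeword. Under unique decoding, a Byzantine worker uses up twice the redundancy of a straggler, and the honest workers must be in the majority. Soleymani, Ali, Mahdavifar and Avestimehr \cite{flcc} lifted both restrictions with folded LCC (FLCC). There, each worker evaluates $g$ at $m$ points. The master list decodes the answers and picks the right candidate by evaluating $g$ at a few points itself.

The gain rests on these \emph{trusted evaluations}. Without any, a Byzantine majority can pretend that the function is a different one. FLCC needs new ones for every batch, so the master, or a trusted node acting for it, must be able to run $g$ for as long as the system operates. This is a real restriction when $g$ is too large for the master or belongs to somebody else. Storing a secret test point does not remove it. A large coalition can reconstruct the curve on which the inputs are encoded, and a point used on two curves is typically given away by their intersection. Expelling liars does not help either if the adversary moves between machines.

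This leads to the following question: must side information be spent anew on every batch, or can a bounded amount protect an entire stream? We show that both cases occur, and that the folding parameter decides between them. For high-degree black-box polynomials, the number of trusted evaluations needed jumps from one in total to one per batch when the Byzantine fraction crosses $1-2^{-m}$.

\subsection{Our contributions}

Let $N$, $S$, $A$ and $T$ be the numbers of workers, stragglers, Byzantine workers and colluding workers. There are $E$ batches of $mK$ inputs, and each must be answered before the next arrives. The master accesses $g$ only through evaluations. Links are private, workers erase their queries, and the adversary chooses its workers before each round. In this summary, $m$ and $\epsilon>0$ are constants, there are polynomially many batches and rounds, and $A/(N-S)$ tends to a constant $\rho<1$. For the schemes we also assume a large prime field, $D=o(N/\log N)$, and
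\begin{equation}\label{eq:rate}
N-S-A\ \ge\ D(K+T)+\epsilon N,
\end{equation}
which is the asymptotic condition of FLCC.

\begin{enumerate}
\item \emph{Renewal.} If $\rho<1-2^{-m}$, one trusted evaluation, made before any data is known, suffices for all $E$ batches (Theorem~\ref{thm:renew}). The scheme is $T$-private and takes one round per batch after a set-up round. It manufactures new secret test points from the answers of untrusted workers, without learning which of them are honest. When $m>\log_2(1/\epsilon)$, the condition on $\rho$ follows from \eqref{eq:rate}. Thus, in the regime $m=\Theta(1/\epsilon^2)$ of \cite{flcc}, all trusted evaluations but one can be removed.

\item \emph{A matching converse.} If $\rho>1-2^{-m}$, $D=\omega(\log N)$, and the input dimension is at least the total number of queries and inputs, then any protocol with fewer than $E$ trusted evaluations errs with probability at least $1/2-o(1)$ over a large field (Theorem~\ref{thm:converse}). The encoder and decoder are arbitrary. The protocol may interact, and it may decide when and where to evaluate $g$ after seeing the answers. Since $E$ evaluations suffice, the bound is exact.

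\item \emph{The role of the assumptions.} If $D=o(\log N)$, one trusted evaluation suffices for every $\rho<1$ (Theorem~\ref{thm:low}). If the adversary can read all links, then in large input dimension $E$ evaluations are necessary for every $D\ge1$ as soon as $\rho>1/2$ (Proposition~\ref{prop:public}).
\end{enumerate}

The number $2^{-m}$ has a simple source. A worker answers $m$ random queries, after which the master audits a uniformly random subset of them. Whatever the worker does, the chance that it lied on exactly the unaudited queries is $2^{-m}$. Under a false hypothesis about $g$, however, \emph{every} honest worker appears to have done so. Conversely, an adversary that lies on each query with probability $1/2$ leaves about a $2^{-m}$ fraction of the workers honest. We show that it can then maintain a second polynomial that explains the master's view as well as $g$ does.

\subsection{Related work}

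Pruning a list with side information is due to Guruswami \cite{side}, and was developed for variants of RS codes in \cite{gw,flcc}. Checking a batch evaluation at one random point of a curve also appears in the protocol of Williams \cite{williams}. These works supply new side information for each instance. In local list decoding \cite{stv}, one pair $(R,g(R))$ serves as advice for many inputs, but the corrupted oracle is a fixed function and cannot learn from the queries. Hofmeister \emph{et al.}~\cite{hofmeister} bound the number of local computations in gradient coding by identifying and discarding malicious workers. That approach does not carry across rounds against the mobile adversary of \cite{oy}, which we consider here.

Other approaches to a dishonest majority use more than evaluations of $g$. Some exploit the structure of the computation \cite{avcc,interpol,crr}, and some assume rational adversaries \cite{game}. Treating coded computing as the choice of evaluation queries follows \cite{rudow}. Our converse concerns this black-box setting, and is not a complexity lower bound for any particular $g$.

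Several of our ingredients are familiar. Hidden test inputs were used by Golle and Mironov \cite{ringers}, random audits are the standard cut-and-choose technique, and evaluation along random lines goes back to \cite{bf}. A condition of the same form as ours, a reliable fraction above $2^{-m}$, appears in the semi-verified learning model of Meister and Valiant \cite{mv}, where reviewers label $m$-tuples of Boolean variables. Products of linear forms are a standard tool in lower bounds for multiplicative secret sharing; see \cite{biw}. That secrets wear out when an adversary sees every query is also the theme of the memory-checking bound of Naor and Rothblum \cite{nr}. To our knowledge, the renewal of side information by a Byzantine majority, and the threshold for it, are new.

Section~\ref{sec:background} recalls list decoding and FLCC, and Section~\ref{sec:model} defines the model. The schemes are given in Section~\ref{sec:renew}. Section~\ref{sec:converse} proves the converse and combines the bounds, and Section~\ref{sec:conclusion} concludes.

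\section{Background}\label{sec:background}

We write $[i]=\{1,\dots,i\}$ and $\F=\F_q$. A \emph{curve} is a tuple of $n$ univariate polynomials over $\F$, and its degree is their largest degree. We use Hoeffding's inequality \cite{hoeffding} in the following form. A sum of $\ell$ variables with range of length one, drawn independently or without replacement, deviates from its mean by $s$ in a given direction with probability at most $\exp(-2s^2/\ell)$.

\subsection{List decoding RS codes}

Fix distinct elements $\alpha_{i,j}\in\F$ for $i\in[N]$ and $j\in[m]$. A received word assigns to each worker $i$ either $m$ field elements or an erasure. A polynomial $\varphi$ \emph{agrees} with it at $i$ if these elements are $\varphi(\alpha_{i,1}),\dots,\varphi(\alpha_{i,m})$. Let $L(\kappa,a)$ be the largest number of polynomials of degree less than $\kappa$ that agree with one received word at $a$ or more workers.

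If $ma\ge\kappa$, then $L(\kappa,a)\le 2^N$ by interpolation, and this already makes our schemes work over exponentially large fields. For polynomial field size and running time we use the following result of Jeronimo, which builds on Brakensiek \emph{et al.}~\cite{bcpzz}.

\begin{lemma}[{\cite[Theorem 1.1]{jeronimo}}]\label{lem:list}
For each $\gamma>0$ there is a constant $c_\gamma$ such that the following holds for all sufficiently large $\nu$. Consider an RS code of length $\nu$ and dimension $\kappa$, with any evaluation points in a prime field $\F_q$, $q\ge\nu$. At most $\nu^{c_\gamma}$ codewords agree with a given word in $\kappa+\lceil\gamma\nu\rceil$ or more positions. They can be found in polynomial time if $q=\nu^{O(1)}$.
\end{lemma}

Filling erasures arbitrarily, we get $L(\kappa,a)\le(mN)^{c_\gamma}$ whenever $ma\ge\kappa+\gamma mN$, $q$ is prime, and $N$ is large.

\subsection{Folded Lagrange coded computing}

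Let $k=mK$. Fix distinct elements $\beta_1,\dots,\beta_{m(K+T)}$, different from the $\alpha_{i,j}$. In FLCC \cite{flcc}, the master interpolates a curve $u$ whose values at the $\beta_j$ are the $k$ inputs followed by $mT$ independent uniform masks. Worker $i$ receives $u(\alpha_{i,1}),\dots,u(\alpha_{i,m})$ and returns the values of $g$ at these points. Honest answers are evaluations of $f=g\circ u$, and the desired outputs are $f(\beta_1),\dots,f(\beta_k)$. The master computes a list containing $f$ and prunes it with trusted values of $f$.

\section{System Model}\label{sec:model}

Let $g:\F^n\to\F$ be a polynomial of total degree at most $D$, where $D\ge1$. The workers can evaluate $g$, while the master knows only $n$ and $D$. The master receives $E$ batches $X_e=(X_{e,1},\dots,X_{e,k})$ of points of $\F^n$. It must output
\[
g[e]:=\bigl(g(X_{e,1}),\dots,g(X_{e,k})\bigr)
\]
before it receives batch $e+1$.

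Communication proceeds in rounds. In a round, the master sends at most $m$ \emph{queries} in $\F^n$ to each worker and collects the answers. It may use up to $r$ rounds per batch, and set-up rounds are counted with the first batch. At any time it may also make a \emph{trusted evaluation}, that is, obtain $g(x)$ at a point $x$ of its choice, unseen by the adversary.

Before each round, the adversary chooses disjoint sets of at most $A$ Byzantine workers and at most $S$ stragglers. It sees the queries sent to the Byzantine workers in that round and dictates their answers, or keeps them silent. Stragglers do not answer. An incomplete answer is treated as silence. The remaining workers are \emph{honest}, and there are at least
\[
H:=N-S-A
\]
of them. Their links are private, and they erase their queries and answers at the end of the round.

The adversary is computationally unbounded, knows $g$, and remembers everything it has seen. It also chooses each batch, so inputs may depend on earlier correct outputs, as they do in iterative algorithms. It does not see the master's coins. The \emph{error probability} of a protocol is the largest probability, over $g$ and the adversary, that some output of some batch is wrong. A protocol is \emph{$T$-private} if, for every choice of at most $T$ workers in each round, the joint distribution of their queries does not depend on the inputs.

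If $A\ge(N-S)/2$, at least one trusted evaluation is necessary. Indeed, fix $S$ stragglers and split the other workers into two groups of size at most $A$. Suppose that one group answers according to $g$ and the other according to $g+1$. Either group could be the Byzantine one, so in one of the two cases the master errs with probability at least $1/2$.

\section{FLCC with Renewable Side Information}\label{sec:renew}

Our scheme has a parameter $\ell\ge1$. Put
\[
\kappa=Dm(K+T+2\ell),\qquad L=L(\kappa,H-\ell),
\]
and let $\Omega$ be the set of field elements other than the $\alpha_{i,j}$ and $\beta_j$. At the outset the master draws a uniform point $R_\star\in\F^n$ and obtains $g(R_\star)$. This is its only trusted evaluation. Round $0$ is a set-up round, and round $e\ge1$ processes batch $e$.

\emph{Probing (rounds $e\ge0$).} The master draws a uniform $\ell$-subset $\cD_e$ of the workers. To each $i\in\cD_e$ it sends $m$ independent uniform points $R_{e,i,j}$, called \emph{probes}, and it stores the answers $y_{e,i,j}$. After the round it draws independent uniform subsets $U_{e,i}\subseteq[m]$. The probes with $j\in U_{e,i}$ are \emph{kept}, and the others are \emph{opened}.

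\emph{Encoding (rounds $e\ge1$).} The master interpolates a curve $u_e$ that takes the inputs and $mT$ fresh masks as its values at the $\beta_j$. The curve also passes through the opened probes of round $e-1$ and the kept probes of round $e-2$. For $e=1$, the point $R_\star$ takes the place of the kept probes. The \emph{locations} of these additional points, meaning their parameter values on the curve, are a uniform tuple of distinct elements of $\Omega$. The degree of $u_e$ is less than the number of interpolation conditions, so $f_e=g\circ u_e$ has degree less than $\kappa$. Each worker $i\notin\cD_e$ receives $u_e(\alpha_{i,1}),\dots,u_e(\alpha_{i,m})$.

\emph{Decoding (rounds $e\ge1$).} The master lists the polynomials of degree less than $\kappa$ that agree with the answers at $H-\ell$ or more workers outside $\cD_e$. This list $\cL_e$ contains $f_e$ and has at most $L$ members. For $e=1$, the master selects a member whose value at the location of $R_\star$ is $g(R_\star)$. For $e\ge2$, the polynomial selected in round $e-1$ has supplied the values of $g$ at the opened probes of round $e-2$. A worker $i\in\cD_{e-2}$ that answered in round $e-2$ \emph{objects} to $\varphi\in\cL_e$ if
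\begin{enumerate}
\item its answers on all of its opened probes equal these values, and
\item its answer on each of its kept probes differs from the value of $\varphi$ at that probe's location.
\end{enumerate}
The master selects a candidate with the fewest objections and outputs its values at $\beta_1,\dots,\beta_k$.

The following lemma explains why the locations stay secret even from an adversary that learns the whole curve.

\begin{lemma}\label{lem:hidden}
Fix the values of a curve at $v$ nodes. Let $(\lambda_1,\dots,\lambda_w)$ be a random tuple of distinct further nodes. Let $R_1,\dots,R_w$ be independent uniform points of $\F^n$, independent of this tuple. Then the curve $u$ of degree less than $v+w$ that takes the fixed values and has $u(\lambda_j)=R_j$ for all $j$ is independent of $(\lambda_1,\dots,\lambda_w)$.
\end{lemma}

\begin{IEEEproof}
For every tuple of nodes, interpolation is a bijection from $(\F^n)^w$ to the set of curves of degree less than $v+w$ that take the fixed values. So $u$ is uniform on this set, which does not depend on the tuple.
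\end{IEEEproof}

\begin{theorem}\label{thm:renew}
Let $0<\eta<1$ and $q\ge30m^2N/\eta$, and suppose that
\begin{align}
H&\ge D(K+T)+(2D+1)\ell,\label{eq:room}\\
H&\ge 2^{-m}(N-S)+\eta N.\label{eq:above}
\end{align}
Then the scheme is $T$-private, uses one trusted evaluation, and has error probability at most
\[
\frac{2LmN}{q}+E(L+2)\exp\bigl(-2\eta^2\ell/9\bigr).
\]
\end{theorem}

\begin{IEEEproof}
The values of $u_e$ at any $mT$ of the $\alpha_{i,j}$ are a bijective function of the $mT$ masks once the other interpolation conditions are fixed. These values are therefore uniform and independent of the inputs, the probes and the past. The probes do not depend on the inputs. This proves privacy.

Condition \eqref{eq:room} gives $\kappa\le mN$ and $K+T+2\ell\le N$. Hence, after excluding all other locations, any given locations range over a set of size at least $q'=q-2mN$. We have $q'\ge q/2$ and $q'\ge28m^2N/\eta$.

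The queries never depend on the answers. It thus suffices to bound the probability that round $e$ fails to single out $f_e$ when it is given the correct values at the opened probes, and to sum over $e$.

\emph{The first batch.} Condition on all coins except $R_\star$ and its location. The list $\cL_1$ depends on this pair only through $u_1$. By Lemma~\ref{lem:hidden}, the location is independent of $(f_1,\cL_1)$. A false candidate agrees with $f_1$ at fewer than $\kappa$ points. So the failure probability is at most $L\kappa/q'\le2LmN/q$.

Now let $e\ge2$. Let $n_G$ and $n_B$ be the numbers of workers of $\cD_{e-2}$ that were honest and Byzantine, respectively, in round $e-2$. Put $\theta=\exp(-2\eta^2\ell/9)$.

\emph{The sample.} Give weight $1-2^{-m}$ to the honest workers of round $e-2$, weight $-2^{-m}$ to the Byzantine workers, and weight $0$ to the stragglers. The total weight is at least $H-2^{-m}(H+A)\ge\eta N$, by \eqref{eq:above}. The set $\cD_{e-2}$ is independent of the adversary's choice of workers. By Hoeffding's inequality, except with probability $\theta$,
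\begin{equation}\label{eq:sample}
n_G-2^{-m}(n_G+n_B)\ge 2\eta\ell/3.
\end{equation}

\emph{The true candidate.} A worker $i$ that answered objects to $f_e$ exactly when
\[
\{j: y_{e-2,i,j}\ne g(R_{e-2,i,j})\}=U_{e-2,i}.
\]
The left side is fixed before the right side is drawn. Given the answers, these events are therefore independent, and each has probability $2^{-m}$. Except with probability $\theta$, the number of objections to $f_e$ is at most $2^{-m}(n_G+n_B)+\eta\ell/3$. Under \eqref{eq:sample}, this is at most $n_G-\eta\ell/3$.

\emph{The false candidates.} Consider the $w\le m\ell$ kept probes that went to honest workers in round $e-2$. Condition on all coins except the values and locations of these probes. Nothing that the adversary sees before round $e$ depends on them. In round $e$, the answers outside $\cD_e$ depend on them only through $u_e$. By Lemma~\ref{lem:hidden}, their locations are independent of $(f_e,\cL_e)$.

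Fix $\varphi\in\cL_e\setminus\{f_e\}$. Each of the $n_G$ honest workers objects to $\varphi$, unless one of its kept probes is located at a root of $\varphi-f_e$. Let $s=\lceil\eta\ell/3\rceil$. The probability that $s$ or more of the $w$ locations are roots is at most
\[
\binom{w}{s}\Bigl(\frac{\kappa}{q'}\Bigr)^{s}
\le\Bigl(\frac{9m}{\eta}\cdot\frac{\eta}{28m}\Bigr)^{s}
\le\exp(-s)\le\theta .
\]
Hence, except with probability $L\theta$, every false candidate has more than $n_G-\eta\ell/3$ objections. Outside the three exceptional events, $f_e$ is the unique candidate with the fewest objections.
\end{IEEEproof}

\begin{remark}\label{rem:vote}
The value $g(R_\star)$ is not needed until the answers of round $1$ are in, and $R_\star$ may be disclosed from then on. If the honest workers outnumber the Byzantine ones during one extra round at that moment, the master can obtain $g(R_\star)$ by a majority vote. A single round with an honest majority then protects all later batches, with no trusted evaluation at all.
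\end{remark}

\begin{remark}
For a matrix-valued $g$, the decoder is run on each entry with the same queries. The error bound is multiplied by the number of entries.
\end{remark}

When the degree is small, a few honest workers can evaluate $g$ on an entire secret line. A single audit then certifies the whole line, and \eqref{eq:above} is no longer needed.

\begin{theorem}\label{thm:low}
Let $c=\lceil(D+1)/m\rceil$, $J\ge1$ and $\ell=cJ$. Suppose that \eqref{eq:room} holds and $q\ge4mN$. There is a $T$-private scheme with one trusted evaluation, one set-up round and one round per batch, whose error probability is at most
\[
E\left[\frac{JD+2LmN}{q}+\exp\Bigl(-J\Bigl(\frac{H-\ell}{N}\Bigr)^{c}\Bigr)\right].
\]
\end{theorem}

\begin{IEEEproof}
We change only the probes and the selection rule for $e\ge2$. Split $\cD_e$ at random into $J$ committees of $c$ workers. Each committee gets its own line $v(z)=R+zR'$, with $R$ and $R'$ independent and uniform, and its members share the evaluation of $g(v(z))$ at $D+1$ fixed values of $z$. If all members answer, the master interpolates a polynomial $\psi$ of degree at most $D$. After the round it draws a uniform $z_0\in\F$ for each committee. The opened probe is $v(z_0)$ and the kept probe is $v(z_0+1)$.

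A committee \emph{passes} if all its members answered and $\psi(z_0)$ equals the value of $g(v(z_0))$ decoded in the next round. One round later, the master selects a candidate whose value at the location of the kept probe is $\psi(z_0+1)$, for every committee that passed.

Privacy and the first batch are handled as before, with $q'\ge q/2$. For a later batch, a committee with $\psi\ne g\circ v$ passes with probability at most $D/q$. If no such committee passes, the true candidate is accepted. Given the earlier committees, each committee is entirely honest with probability at least $((H-\ell)/N)^c$. So an honest committee exists except with the probability given by the exponential term, and it passes.

Take the first honest committee. Its kept probe is uniform and independent of $z_0$ and of its opened probe, and the adversary sees nothing that depends on it until it is placed on a curve. By Lemma~\ref{lem:hidden}, this committee rules out all false candidates except with probability $L\kappa/q'\le2LmN/q$.
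\end{IEEEproof}

\section{The Threshold for Renewal}\label{sec:converse}

We now show that, for high degree, no protocol improves on the constant $2^{-m}$ in \eqref{eq:above}. Let
\[
M=Em(Nr+K),
\]
which bounds the total number of queries and inputs.

\begin{theorem}\label{thm:converse}
Let $0<\eta,\delta<1$, and suppose that $n\ge M$ and
\begin{align}
H&\le2^{-m}(N-S)-\eta N,\label{eq:below}\\
D&\ge20m\eta^{-1}\ln(2M/\delta).\label{eq:degree}
\end{align}
Over any field $\F_q$, every protocol with at most $r$ rounds per batch and fewer than $E$ trusted evaluations has error probability at least
\[
\frac12-\delta-E\Bigl(\frac2q\Bigr)^{k}-rE\exp(-\eta^2N/2).
\]
\end{theorem}

We identify a point $x\in\F^n$ with $(1,x)\in\F^{n+1}$, so distinct points are never proportional. Polynomials of degree at most $D$ then become the space $\cP$ of homogeneous forms of degree $D$. A form \emph{vanishes on} a subspace $Z$ if its restriction to $Z$ is the zero polynomial, and $\cP(Z)$ is the space of such forms in $\cP$. Multiplying by the first coordinate raises the degree of a form without changing its values at points.

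The first lemma says that, once a random fraction of the queries is watched, low-degree forms separate the queries that remain outside their span. This holds even if the master learns which of its earlier queries were watched. The proof is in the Appendix.

\begin{lemma}\label{lem:isolate}
Let $Y_1,Y_2,\dots$ be a finite sequence of adaptively chosen sets of at most $m$ points each, with $\sum_j|Y_j|\le M$. Once chosen, each set is \emph{watched} with probability $\eta$, independently of the past. Put $b=\lceil8\eta^{-1}\ln(2M/\delta)\rceil$. With probability at least $1-\delta$, the following holds for every $j$ and every point $x$. Some form of degree $2mb$ is nonzero at $x$ and is zero at every other point of $Y_1\cup\dots\cup Y_j$ that lies outside the span of the watched sets among $Y_1,\dots,Y_j$.
\end{lemma}

We first analyze an \emph{ideal attack}, which uses knowledge of all queries, and later simulate it with a legal adversary. Our bound is an average over $g$, the inputs and the attack, so we may fix the master's coins. By truncation, we may assume that the master respects its budgets in every execution. \emph{Phase} $e$ is the period between the outputs for batch $e-1$ and those for batch $e$.

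Fix $S$ permanent stragglers and ignore their queries. Draw $g$ uniformly from $\cP$, and draw all inputs independently and uniformly. In each round, each remaining worker is watched with probability $\eta$, and each of its $m$ query slots gets a fair \emph{lie bit} $\sigma\in\{0,1\}$, all independently. Define:
\begin{itemize}
\item $Z_e$, the span of the inputs and the watched queries of phases $1,\dots,e$, with $Z_0=\{0\}$;
\item $O_e$, the set of points queried in phases $1,\dots,e$ that lie outside $Z_e$;
\item $W_e$, the span of the trusted points of phases $1,\dots,e$.
\end{itemize}
Draw $h_1$ uniformly from $\cP$. For $e\ge2$, draw $h_e$ at the start of phase $e$, uniformly subject to
\begin{equation}\label{eq:chain}
h_e\in\cP(Z_{e-1}),\qquad h_e=h_{e-1}\ \text{ on }O_{e-1}.
\end{equation}
In phase $e$, a query $x$ with lie bit $\sigma$ is answered by
\begin{equation}\label{eq:answer}
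g(x)+\sigma h_e(x).
\end{equation}

Call phase $e$ \emph{regular} if for every $x\in O_e$ there is a form of degree $D-1$ that vanishes on $Z_e$, equals $1$ at $x$, and equals $0$ at all other points queried in phases $1,\dots,e$. Evaluation then maps $\cP(Z_e)$ onto $\F^{O_e}$. So exactly $|\cP(Z_e)|\,q^{-|O_e|}$ forms are available for $h_{e+1}$. The experiment stops at the end of the first phase that is not regular.

The queries of a round are independent of which workers are watched in that round, so Lemma~\ref{lem:isolate} applies. Multiply its form by a linear form that vanishes on $Z_e$ and not at $x$. By \eqref{eq:degree}, $2mb+1\le D-1$. Hence all $E$ phases are regular with probability at least $1-\delta$.

Call phase $\tau$ \emph{unprotected} if $W_\tau\cap Z_\tau\subseteq Z_{\tau-1}$. In any other phase, $W_E\cap Z_\tau$ is strictly larger than $W_E\cap Z_{\tau-1}$. Since $\dim W_E<E$, every complete run has an unprotected phase.

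The \emph{record} through phase $\tau$ consists of the inputs, the choices of watched workers, the queries, the answers, and the trusted points and values so far. It determines the master's outputs, and it determines which phases are regular or unprotected. Write $h_\tau[\tau]$ for the vector of values of $h_\tau$ on batch $\tau$.

\begin{lemma}\label{lem:swap}
Condition on a record through phase $\tau$ in which all phases are regular and phase $\tau$ is unprotected. Then the distribution of the pair $\bigl(g[\tau],\,g[\tau]+h_\tau[\tau]\bigr)$ is unchanged when its two entries are exchanged.
\end{lemma}

\begin{IEEEproof}
The \emph{hidden state} consists of $g,h_1,\dots,h_\tau$ and the lie bits so far. Call it \emph{compatible} if it satisfies \eqref{eq:chain}, produces the recorded answers through \eqref{eq:answer}, and gives the recorded trusted values. The number of choices for each $h_e$ depends only on the record. Hence all compatible states are equally likely. We construct an involution on them that exchanges the two entries.

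Let $V=Z_{\tau-1}+W_\tau$. As phase $\tau$ is unprotected,
\[
V\cap Z_\tau=Z_{\tau-1}+(W_\tau\cap Z_\tau)=Z_{\tau-1}.
\]
So there is a linear projection $\pi$ of $\F^{n+1}$ onto $Z_\tau$ with $\pi(V)\subseteq Z_{\tau-1}$. Let $Q_e$ be the set of points queried in phases $1,\dots,e$ that lie outside $V$, and put $Q=Q_\tau$.

For $x\in Q\setminus Z_\tau$, multiply the form given by the regularity of phase $\tau$ by a linear form that vanishes on $V$ and equals $1$ at $x$. This gives $\Delta_x\in\cP$ that vanishes on $Z_\tau$ and on $V$, equals $1$ at $x$, and equals $0$ at all other recorded queries. For $x\in Q_{\tau-1}\subseteq O_{\tau-1}$, the regularity of phase $\tau-1$ gives $\Delta'_x\in\cP(Z_{\tau-1})$ that equals $1$ at $x$ and $0$ at all other queries made before phase $\tau$. Fix $\pi$, $\Delta_x$ and $\Delta'_x$ as functions of the record.

Given a compatible state, let
\[
p=h_\tau\circ\pi+\sum_{x\in Q\setminus Z_\tau}\bigl(h_\tau(x)-h_\tau(\pi x)\bigr)\Delta_x .
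\]
Then $p$ vanishes on $V$, because $h_\tau\in\cP(Z_{\tau-1})$. Also $p-h_\tau$ vanishes on $Z_\tau$ and is zero on $Q$. The form $p$ is a linear function of the restriction of $h_\tau$ to $Z_\tau$ and of its values on $Q$. Define a new state by
\begin{align*}
\tilde g&=g+p,\qquad \tilde h_\tau=h_\tau-2p,\\
\tilde h_e&=h_e-2\sum_{x\in Q_e}h_e(x)\Delta'_x\qquad(e<\tau),
\end{align*}
and by flipping the lie bit of every query at a point of $Q$.

Let $x$ be a point queried in phases $1,\dots,e$, where $e\le\tau$. Then $\tilde h_e(x)=-h_e(x)$ if $x\in Q$, and $\tilde h_e(x)=h_e(x)$ otherwise. Moreover $\tilde h_e\in\cP(Z_{e-1})$. Hence the new state satisfies \eqref{eq:chain}. The trusted points lie in $V$, so their values are unchanged, as are the answers to queries in $V$.

Now consider a query $x\in Q$ made in phase $e$. It lies in each of $O_e,\dots,O_{\tau-1}$, so $h_e(x)=h_\tau(x)=p(x)$ by \eqref{eq:chain}. Its new answer is
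\[
g(x)+h_e(x)-(1-\sigma)h_e(x)=g(x)+\sigma h_e(x).
\]
So the new state is compatible.

The form $\tilde h_\tau$ equals $-h_\tau$ on $Z_\tau$ and on $Q$. A second application of the map therefore uses $-p$ in place of $p$, and restores the original state. Finally, the inputs of batch $\tau$ lie in $Z_\tau$. Thus $\tilde g[\tau]=g[\tau]+h_\tau[\tau]$ and $\tilde g[\tau]+\tilde h_\tau[\tau]=g[\tau]$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
\emph{The ideal attack succeeds.} We first bound the probability that $h_e[e]=0$. Given the past, $h_e$ is uniform on a coset of a space that contains every form vanishing on the span of all earlier queries and inputs. Reveal the inputs of batch $e$ and their values under $h_e$ one at a time. The span of all earlier points has dimension at most $M\le n$, so the next input lies in it with probability at most $1/q$. Otherwise some linear form $\xi$ vanishes on that span but not at the new input. Adding multiples of $\xi^D$ then shows that the next value of $h_e$ is uniform. Hence $\Pr(h_e[e]=0)\le(2/q)^k$.

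Let $\tau$ be the first unprotected phase. With probability at least $1-\delta$, it exists and phases $1,\dots,\tau$ are regular. The record fixes the output for batch $\tau$. By Lemma~\ref{lem:swap}, on the event $h_\tau[\tau]\ne0$ this output is as likely to equal $g[\tau]+h_\tau[\tau]$ as to equal $g[\tau]$. The master therefore errs with probability at least
\begin{equation}\label{eq:ideal}
\tfrac12\bigl(1-\delta-E(2/q)^k\bigr).
\end{equation}

\emph{A legal adversary simulates it.} Before each round, the adversary draws the watched workers and the lie bits. It corrupts every worker that is watched or has a nonzero lie bit. It then knows $Z_e$. It also knows the set $P_e\subseteq O_e$ of those points that have been queried with lie bit $1$. It runs the attack with $P_{e-1}$ in place of $O_{e-1}$ in \eqref{eq:chain}, and gives up if no form satisfies these conditions.

Let $\cH_e$ consist of $g$ and of the lie bits and the record through phase $e$. We claim that in both attacks, given $\cH_{e-1}$ with all its phases regular, $h_e$ is uniform on the same affine space. This space consists of the forms in $\cP(Z_{e-1})$ that take on $P_{e-1}$ the offsets already used there in \eqref{eq:answer}. The claim implies that $\cH_e$ has the same distribution in both attacks until the experiment stops.

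The claim holds for $e=1$, and it holds for the legal adversary by definition. Assume it for $h_e$ in the ideal attack. Given $\cH_e$, the form $h_e$ is uniform on the part of that affine space determined by its values at the queries of phase $e$ with lie bit $1$. Let phase $e$ be regular, and let $x\in O_e\setminus P_e$. Adding multiples of the form that isolates $x$, raised to degree $D$, preserves this part. So the values of $h_e$ on $O_e\setminus P_e$ are independent and uniform given $\cH_e$. Since evaluation maps $\cP(Z_e)$ onto $\F^{O_e}$, requiring $h_{e+1}$ to take these values gives the same distribution as leaving them free. This proves the claim for $h_{e+1}$.

It remains to check the corruption budget. The number of honest workers in a round is binomial with parameters $N-S$ and $(1-\eta)2^{-m}$. By \eqref{eq:below}, its mean is at least $H+\eta N/2$. It is therefore below $H$ with probability at most $\exp(-\eta^2N/2)$, and in that case the adversary gives up. Subtracting this probability from \eqref{eq:ideal} for each of at most $rE$ rounds proves the theorem.
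\end{IEEEproof}

The same argument shows that the privacy of the links is essential to renewal.

\begin{proposition}\label{prop:public}
Suppose that the adversary sees all queries, $A\ge(N-S)/2$ and $n\ge M$. For all $D,m\ge1$, every protocol with at most $r$ rounds per batch and fewer than $E$ trusted evaluations has error probability at least $1/2-E(2/q)^k$.
\end{proposition}

\begin{IEEEproof}
Run the ideal attack with every worker watched. Then $O_e=\emptyset$, and every phase is regular. Split the non-straggling workers into two groups of size at most $A$. In each phase, one fair coin decides which group has all its lie bits equal to $1$, and the other group has all its bits equal to $0$. This attack is legal.

In Lemma~\ref{lem:swap}, we now have $Q_{\tau-1}=\emptyset$ and $p=h_\tau\circ\pi$. The queries of phase $\tau$ outside $Q$ lie in $V\cap Z_\tau=Z_{\tau-1}$, where $h_\tau$ vanishes, so their bits do not matter. The involution may thus flip the coin of phase $\tau$. This gives \eqref{eq:ideal} with $\delta=0$.
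\end{IEEEproof}

We return to private links and combine the bounds. Let $t^*$ be the least number of trusted evaluations with which a $T$-private protocol can have error probability at most $1/3$.

\begin{corollary}\label{cor:main}
Fix $m\ge1$ and $\epsilon>0$. There is a constant $C$ for which the following holds. Let $N\to\infty$ with $A/(N-S)\to\rho<1$. Suppose that \eqref{eq:rate} holds, $D=o(N/\log N)$, $E$ and $r\ge3$ are at most polynomial in $N$, and $q\ge EN^C$ is prime. Then, for all large $N$,
\[
t^*=\begin{cases}
0&\text{if }\rho<1/2,\\
1&\text{if }1/2<\rho<1-2^{-m},\\
1&\text{if }\rho>1/2\text{ and }D=o(\log N),\\
E&\text{if }\rho>1-2^{-m},\ D=\omega(\log N),\ n\ge M.
\end{cases}
\]
The upper bounds are attained with error probability $O(1/N)$. If $q=N^{O(1)}$, the master runs in time polynomial in $N$ and $n$.
\end{corollary}

\begin{IEEEproof}
If $(2D+1)\ell\le\epsilon N/2$, then \eqref{eq:room} holds and $m(H-\ell)\ge\kappa+\epsilon mN/2$. Lemma~\ref{lem:list} then gives efficient decoding and $L\le(mN)^{c_{\epsilon/2}}$. Take $C=c_{\epsilon/2}+3$. Since $N-S\ge\epsilon N$, if $\rho\ne1-2^{-m}$ then either \eqref{eq:above} or \eqref{eq:below} holds with a constant $\eta>0$.

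For $\rho<1-2^{-m}$, apply Theorem~\ref{thm:renew} with $\ell$ a large enough multiple of $\log N$. For $\rho<1/2$, add Remark~\ref{rem:vote}. For $D=o(\log N)$, apply Theorem~\ref{thm:low} with $J=\lceil\sqrt N\rceil$; here $((H-\ell)/N)^c=N^{-o(1)}$. The bound $t^*\ge1$ for $\rho>1/2$ was shown in Section~\ref{sec:model}.

In the last case, Theorem~\ref{thm:converse} with $\delta=1/N$ gives $t^*\ge E$. For the upper bound, restart the scheme of Theorem~\ref{thm:renew} for every batch, with $\ell=1$ and a new trusted point. The analysis of its first batch does not use \eqref{eq:above}, so the error probability is at most $2ELmN/q$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

Folding entered coded computing as a way to make list decoding efficient. It also governs, information-theoretically, how long side information lasts. For black-box polynomials of high degree in many variables, with private links and a mobile adversary, one trusted evaluation protects polynomially many batches when more than a $2^{-m}$ fraction of the non-straggling workers is honest. Below that fraction, no protocol improves on one trusted evaluation per batch. Corollary~\ref{cor:main} does not cover the boundary values of $\rho$, or degrees $D=\Theta(\log N)$ when $\rho>1-2^{-m}$. Determining how the threshold moves from $1$ to $1-2^{-m}$ across that range of degrees remains open.

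\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:isolate}]
Let $Z^{(j)}$ be the span of the watched sets among $Y_1,\dots,Y_j$. Call a point \emph{fresh} if it first occurs in some $Y_j$ and lies outside $Z^{(j-1)}$. Every point of $Y_1\cup\dots\cup Y_j$ outside $Z^{(j)}$ is fresh. We first show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:sparse}
|\Psi|\le mb\cdot\operatorname{rank}\Psi\quad\text{for every set $\Psi$ of fresh points.}
\end{equation}

Number the occurrences of points in time order, and fix a set $I\subseteq[M]$ of $d\ge1$ indices. Let $\Phi_j$ be the span of the points with index in $I$ that occur in $Y_1,\dots,Y_j$, and let $\Phi$ be the last of these spaces. Call $j$ a \emph{trial} if $Y_j$ contains a point of $\Phi_j\setminus Z^{(j-1)}$. This is determined before it is decided whether $Y_j$ is watched.

A watched trial increases $\dim(Z^{(j)}\cap\Phi)$, so at most $d$ trials are watched. If there are $bd$ or more trials, then at most $d$ of the first $bd$ are watched. Since $d\le\eta bd/2$, the Chernoff bound shows that this has probability at most
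\[
\exp(-\eta bd/8)\le\bigl(\delta/(2M)\bigr)^d .
\]
There are at most $M^d$ sets $I$ of size $d$, and $\sum_{d\ge1}(\delta/2)^d\le\delta$. So with probability at least $1-\delta$, every nonempty $I$ has fewer than $b|I|$ trials.

Assume this, and let $\Psi$ be a set of fresh points of rank $d\ge1$. Choose a basis of $\Psi$ greedily in order of first occurrence, and let $I$ index the first occurrences of the basis points. A point of $\Psi$ that first occurs in $Y_j$ lies in $\Phi_j\setminus Z^{(j-1)}$, so $j$ is a trial. Each trial accounts for at most $m$ points. This proves \eqref{eq:sparse}.

Edmonds' theorem \cite{edmonds} states that a finite set of vectors can be partitioned into $a$ linearly independent sets if every subset $\Psi$ has $|\Psi|\le a\cdot\operatorname{rank}\Psi$. So the fresh points other than $x$ can be partitioned into $mb$ independent sets.

Each of these sets splits into two parts, possibly empty, neither of which spans $x$. This is clear if the set does not span $x$. Otherwise, take a point $y$ with a nonzero coefficient in the unique expansion of $x$. The singleton $\{y\}$ does not span $x$, as distinct points are not proportional. By uniqueness, neither does the rest of the set.

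For each of the $2mb$ parts, choose a linear form that is zero on the part and nonzero at $x$. Their product has the required properties.
\end{IEEEproof}

\end{document}
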